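# Finite Horizon Throughput and the Critical Prediction Window in Wireless Powered Devices over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless powered device (WPD) that first harvests and then transmits is charged through the same fading channel that later carries its data. For a frame of $T$ slots and a monomial rate of order $m$, Salehi Heydar Abad and Ercetin found the optimal offline and online policies and observed numerically that their throughputs are close. We ask how many slots ahead the WPD must see the channel to close the remaining gap. We first show that the gap is at most logarithmic in $T$ if $m=2$ or the channel is on-off, and of order $T^{1/3}$ for every other finite-state channel. Both leading constants are explicit. We then give the WPD a prediction window of $w$ slots. In the first case, we determine the gap up to an additive constant for every $w$. In the second case, windows of length $o(T^{2/3})$ recover a vanishing part of the gap, and there is a sharp threshold at an explicit multiple $w^*$ of $T^{2/3}(\ln T)^{1/3}$. At $w=\alpha w^*$, the gap is $T^{(1-\alpha^3)/3+o(1)}$ for $\alpha<1$ and logarithmic for $\alpha>1$. A simple sliding-window policy attains this performance.

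## I. Introduction

### A. Motivation

Wireless power transfer (WPT) lets an access point (AP) recharge a device by radio. In the harvest-then-transmit protocol [2], each frame consists of a WPT period followed by an information transmission (IT) period. If the channel varies within the frame, the WPD must decide when to stop charging and how to spread its energy over the remaining slots.

Salehi Heydar Abad and Ercetin [1] solved this problem under two assumptions on channel state information (CSI). Their offline policy knows the whole frame in advance, while their online policy has only causal CSI. The two perform similarly in their simulations, but the size and origin of the difference are not analyzed.

In this work, we ask *how far ahead the WPD must see in order to match the offline policy*. The answer depends on a particular feature of the model. A slot with gain $g$ has a value proportional to $g$ if it is used for charging, and proportional to $g^{1/(m-1)}$ if it is used for transmission. When these two values are proportional to each other, future CSI helps only the power allocation. Otherwise it also helps to place the end of the WPT period, and this second benefit is much larger.

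### B. Contributions

The constants $\kappa$ and $\sigma$, and the scales $L\propto T^{2/3}$ and $H\propto T^{1/3}$, are given explicitly in (6) and (8). Our results are the following.

- The gap between the two policies of [1] is $\kappa\ln T+O(1)$ if $m=2$ or the channel is on-off. Otherwise, it is asymptotic to $0.99619\ldots\times H$.
- With a window of $w$ slots, the optimal power allocation loses $\kappa\ln(T/(w+1))+O(1)$. If $m=2$ or the channel is on-off, this is the entire gap.
- In all other cases, a window with $\ln T\ll w\ll L$ gains asymptotically $\sigma\sqrt{w\ln(T/w^{3/2})}$ over the online policy.
- Our main result is that in these cases, for $w\gg L$, the gap equals
$$\kappa\ln(T/w)+H\,e^{-(1+o(1))(w/L)^3/24}+O(1).$$
The gap therefore changes from polynomial to logarithmic at $w^*=2L(\ln T)^{1/3}$. The lower bound holds for all policies, and the upper bound is attained without a look-up table.

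### C. Related Work

Online and offline power control have mostly been compared for transmitters with an external energy source. With an unlimited battery, online policies can attain the optimal long-run rate [3]. With a finite battery, [4] bounds the loss per slot by a constant, and [5] bounds the online-to-offline efficiency over a finite horizon. In [6], the optimal long-run policy is found for Bernoulli energy arrivals with a lookahead window. These models have no decision on when to stop charging, which is the source of our $T^{1/3}$ term.

Critical window lengths are known, up to constant factors, in queueing admission control [7], [8]. Logarithmic regret is familiar in online allocation of a given budget [9], [10]. Our analysis of the IT period uses two standard tools, certainty-equivalent control and martingale duality (see, e.g., [11]), and yields the exact constant uniformly in the window length.

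The cube-root correction to the maximum of a process with a curved mean is classical [12]–[14], and Theorem 1 is an instance of it. We also use a discrete form of the shift invariance in [13]. Stopping with foresight was studied for Brownian motion in [15] and for a stock price in [16]. Theorem 4 is an analogue, with a parabolic penalty, of the small-window asymptotics of [15]. The exponent $x^3/24$ appears in the tail of the shock strength in Burgers turbulence [17, Eq. (76)], where a Brownian path touches a parabola at two distant points. We show that such configurations also determine the least possible error of a stopping rule with foresight. We are not aware of an earlier result of this kind, or of an earlier asymptotic analysis of the gap in [1].

### D. Outline

Sections II and III describe the model and the problem. Section IV evaluates the offline throughput. Section V solves the power allocation problem and separates it from the stopping problem. Section VI determines the critical window. Section VII evaluates the constants for two channels, and Section VIII concludes.

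## II. System Model

We use the model of [1]. The channel gains $g(1),g(2),\ldots$ are independent and identically distributed (iid), take finitely many nonnegative values, and have positive mean. A frame consists of slots $1,\ldots,T$, and the battery is initially empty.

In each of the first $\tau$ slots, the WPD harvests energy $\eta Pg(t)$, where $P$ is the power of the AP and $\eta$ is the harvesting efficiency. In each later slot, it spends an amount $p(t)$ of its stored energy $E(t)$ and delivers $(p(t)g(t)/\lambda)^{1/m}$ bits. Here $\lambda>0$ and $m>1$.

Let $\mathcal F_t$ be the $\sigma$-field generated by $g(1),\ldots,g(t)$. A policy has *window* $w\in\{0,\ldots,T\}$ if $\{\tau=k\}\in\mathcal F_{k+w}$ for all $k$ and each $p(t)$ is $\mathcal F_{t+w}$-measurable. We call such a $\tau$ *$w$-admissible*. The case $w=0$ is the online problem of [1], since the battery level reveals past gains. The case $w=T$ is the offline problem. Predictions are exact, so our lower bounds on the gap also apply to noisy observations of the same window.

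## III. Problem Formulation

Put $a=1/m$, $b=1-a$, $\mu=\mathbb E g(1)$, $\nu=\mathbb E[g(1)^{1/(m-1)}]$, and
$$X_t=g(t)/\mu,\qquad Y_t=g(t)^{1/(m-1)}/\nu. \tag{1}$$
We measure energy in units of $\eta P\mu$ and data in units of $a^ab^b(\eta P\mu/\lambda)^a\nu^b$ bits. Slot $t$ then either supplies energy $X_t$ or delivers $\phi(p(t),Y_t)$, where
$$\phi(e,y)=(e/a)^a(y/b)^b. \tag{2}$$
Let $V_T(w)$ be the largest expected throughput with window $w$. It is nondecreasing in $w$. Our object of study is the gap
$$\Delta_T(w)=V_T(T)-V_T(w).$$

The weighted arithmetic-geometric mean inequality and Hölder's inequality give
$$\phi(e,y)=\inf_{\gamma>0}\big(\gamma e+\gamma^{-a/b}y\big), \tag{3}$$
$$\max_{0\le p\le e}\big[\phi(p,y)+\phi(e-p,y')\big]=\phi(e,y+y'), \tag{4}$$
with the maximum at $p=ey/(y+y')$, where $0/0=0$. Define
$$S_k=\sum_{t=1}^kX_t,\qquad R_k=\sum_{t=k+1}^TY_t,\qquad Z_k=\sum_{t=1}^k(X_t-Y_t).$$
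By (3) and (4), the offline throughput with $\tau=k$ is
$$F_k=\phi(S_k,R_k)\le S_k+R_k=R_0+Z_k, \tag{5}$$
and $V_T(T)=\mathbb E\max_kF_k$. Thus $X_t$ and $Y_t$ are the values of slot $t$ for charging and for transmission. Set
$$\sigma^2=\operatorname{Var}(X_1-Y_1),\qquad \kappa=\frac{\operatorname{Var}(Y_1)}{2m},\qquad \ell(w)=\ln\frac{T+1}{w+1}. \tag{6}$$
We call the system *matched* if $\sigma=0$. By (1), this happens exactly when $m=2$ or the channel has a single nonzero level.

Throughout, $T$ is sufficiently large. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $m$ and the channel law, and may change from line to line. Let $k_0=\lfloor aT\rfloor$ and
$$\chi=\max_{0\le k\le T}\big(|S_k-k|+|R_k-(T-k)|\big).$$
Doob's inequality gives $\mathbb E\chi^2\le CT$.

**Lemma 1.** *With $\Xi=C(1+\chi^2/T)$, every $0\le k\le T$ satisfies*
$$c\frac{(k-k_0)^2}{T}-\Xi\le R_0+Z_k-F_k\le C\frac{(k-k_0)^2}{T}+\Xi. \tag{7}$$
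*In particular, $\mathbb EF_{k_0}=T+O(1)$.*

*Proof.* For $s=e+y>0$ and $z=(be-ay)/s\in[-a,b]$, we have
$$s-\phi(e,y)=s\big[1-(1+z/a)^a(1-z/b)^b\big].$$
The bracket is continuous, positive for $z\ne0$, and equal to $z^2/(2ab)+O(|z|^3)$. Hence it lies between $cz^2$ and $Cz^2$. At $(e,y)=(S_k,R_k)$, we have $|s-T|\le\chi$ and $|sz-(k-k_0)|\le\chi+1$. This proves (7) when $\chi\le T/2$. When $\chi>T/2$, the terms other than $\Xi$ are $O(T)$ and are absorbed by $\Xi$. ∎

## IV. Throughput of the Optimal Offline Policy

In this section, $\sigma>0$. We will approximate $F_k$ near $k_0$ by a random walk minus a parabola. The relevant scales are
$$\bar T=abT,\qquad L=(\sigma\bar T)^{2/3},\qquad H=\sigma\sqrt L=L^2/\bar T=(\sigma^4\bar T)^{1/3}. \tag{8}$$

Let $h=\lceil T^{2/3}\ln T\rceil$. Put $\omega_j=X_{k_0+j}-Y_{k_0+j}$ for $-h<j\le h$. For all other $j\in\mathbb Z$, let $\omega_j$ be iid copies of $X_1-Y_1$ that are independent of the channel. Define
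$$W_0=0,\qquad W_j-W_{j-1}=\omega_j,\qquad \Pi_j=W_j-\frac{j^2}{2\bar T}. \tag{9}$$
The slots far from $k_0$ enter through
$$\zeta=b\sum_{t=1}^{k_0-h}(X_t-1)-a\sum_{t=k_0+h+1}^{T}(Y_t-1),\qquad q=\big\lceil|\zeta|+\sqrt T\big\rceil,\qquad \varepsilon=q/\bar T.$$
The integer $q$ is independent of $W$, and $\mathbb Eq^2\le CT$.

Let $\mathcal G$ be the event that, for every $d$ and every interval of $d$ slots in the frame, the sums of $X_t-1$ and of $Y_t-1$ are at most $C\sqrt{d\ln T}$ in absolute value. By Hoeffding's inequality, $C$ can be chosen so that $\mathbb P(\mathcal G^c)\le T^{-5}$. On $\mathcal G$, we have $\Xi=O(\ln T)$ and $h\varepsilon=O(T^{1/6}\ln^{3/2}T)=o(H)$.

**Lemma 2.** *On $\mathcal G$,*
$$F_k\le F_{k_0}-cT^{1/3}\ln^2T\qquad\text{if }|k-k_0|>h, \tag{10}$$
$$\big|F_{k_0+j}-F_{k_0+i}-(\Pi_j-\Pi_i)\big|\le1+\varepsilon|j-i|\qquad\text{if }|i|,|j|\le h. \tag{11}$$

*Proof.* By (7), $F_{k_0+j}-F_{k_0}\le C\sqrt{|j|\ln T}-cj^2/T+C\ln T$, which gives (10).

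In the notation of Lemma 1, $\partial_e\phi=1-z/a+O(z^2)$ and $\partial_y\phi=1+z/b+O(z^2)$ for small $z$. Let $k=k_0+j$ with $-h<j\le h$. On the segment from $(S_{k-1},R_{k-1})$ to $(S_k,R_k)$, we have $sz=j+\zeta+O(\sqrt{h\ln T})$ and $s=T+O(\sqrt{T\ln T})$. Hence $z=(j+\zeta)/T+O(T^{-2/3}\ln T)$, and the mean value theorem gives
$$F_k-F_{k-1}-(\Pi_j-\Pi_{j-1})=-\frac{\zeta}{\bar T}-\frac{j+\zeta}{\bar T}(bX_k+aY_k-1)+O(T^{-2/3}\ln^2T).$$
Sum this over $d$ consecutive indices. By summation by parts, the middle term contributes at most
$$C(h/T)\sqrt{d\ln T}\le 1+CdT^{-2/3}\ln^3T$$
in absolute value. Since $T^{-2/3}\ln^3T=o(\sqrt T/\bar T)$, (11) follows. ∎

**Lemma 3.** *For all sufficiently small $\gamma>0$, all $i\in\mathbb Z$, all $y\ge0$, and either sign,*
$$\mathbb P\big(W_{i\pm n}-W_i\ge y+\gamma n\text{ for some }n\ge0\big)\le e^{-\gamma y/\sigma^2}. \tag{12}$$
*Consequently, if $0<r=o(T)$, then*
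$$\mathbb P\Big(\max_{|j|\ge r}\Pi_j\ge yr^2/\bar T\Big)\le2e^{-(4y+1)(r/L)^3/16}. \tag{13}$$

*Proof.* For small $|\theta|$, we have $\mathbb Ee^{\theta\omega_1}\le e^{\sigma^2\theta^2}$. Therefore $\exp\big(\gamma(W_{i\pm n}-W_i-\gamma n)/\sigma^2\big)$ is a supermartingale in $n$, and its maximal inequality gives (12). For (13), take $\gamma=r/(4\bar T)$ and use $2j^2\ge r|j|+r^2$ for $|j|\ge r$. ∎

Let $M=\mathbb E\max_{s\in\mathbb R}\big(\mathsf B(s)-s^2/2\big)$, where $\mathsf B$ is a two-sided standard Brownian motion. It is known that $M=0.99619\ldots$ [14, Eq. (2.5)].

**Theorem 1.** *If $\sigma>0$, then*
$$V_T(T)=T+(M+o(1))H. \tag{14}$$

*Proof.* See Appendix A. ∎

## V. Optimal Policy with a Prediction Window

### A. Dynamic Energy Allocation

We first fix the end of the WPT period. In this section, $\sigma$ may be zero. Define
$$B_T=0,\qquad B_{t-1}=\big(\mathbb E[(Y_t+B_t)^b\mid\mathcal F_{t-1+w}]\big)^{1/b}. \tag{15}$$
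For $w=0$, this is the recursion of [1, Theorem 2] in our units. For $w>0$, $B_t$ depends on the entire window. We compare it with the running sum
$$\hat R_t=\mathbb E[R_t\mid\mathcal F_{t+w}]=\sum_{s=t+1}^{\min(t+w,T)}Y_s+(T-t-w)^+.$$

**Theorem 2.** *Suppose that the IT period starts in slot $k+1$ with energy $e$. The largest expected throughput given $\mathcal F_{k+w}$ is $\phi(e,B_k)$, and it is attained by*
$$p(t)=\frac{Y_t}{Y_t+B_t}E(t). \tag{16}$$
*If $T-k\ge3w$, then for every realization of the window,*
$$B_k=\hat R_k-\kappa\ln\frac{T-k+1}{w+1}+O(1). \tag{17}$$
*The simplified allocation that uses $\hat R_t$ in place of $B_t$ in (16) earns $\phi(e,B_k')$, where $B_k'$ also satisfies (17).*

*Proof.* See Appendix B. ∎

### B. Stopping Time for the WPT Period

By Theorem 2, $V_T(w)=\max_\tau\mathbb E\phi(S_\tau,B_\tau)$ over $w$-admissible $\tau$. The next lemma reduces this to a stopping problem for $F_k$.

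**Lemma 4.** *Let $w\le bT/6$.*

*(a) If $\tau$ is $w$-admissible and $|\tau-k_0|\le h$, then its expected throughput under either allocation of Theorem 2 is $\mathbb EF_\tau-\kappa\ell(w)+O(1)$.*

*(b) $V_T(w)\le\max_\tau\mathbb EF_\tau-\kappa\ell(w)+C$, where the maximum is over all $w$-admissible $\tau$.*

*Proof.* Let $I=\{k:|k-aT|\le abT/2\}$. For $k\in I$, we have $T-k\ge bT/2\ge3w$ and $\hat R_k\ge bT/3$. The derivative $\psi_k=\partial_y\phi(S_k,\hat R_k)=(bS_k/(a\hat R_k))^a$ satisfies
$$|\psi_k-1|\le C(|k-aT|+\chi)/T.$$
Since $|(1+u)^b-1-bu|\le Cu^2$ for $u\ge-1$, expansion around $\hat R_k$ gives
$$F_k-\phi(S_k,B_k)=\psi_k(R_k-\hat R_k)+\psi_k(\hat R_k-B_k)+O\big((\chi^2+\ln^2T)/T\big).$$
The first term has mean zero given $\mathcal F_{k+w}$, and $\hat R_k-B_k=\kappa\ell(w)+O(1)$. Also, $\mathbb P(\tau\notin I)\le C\,\mathbb E|\tau-aT|/T$. Thus every $w$-admissible $\tau$ satisfies
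$$\mathbb E\big[F_\tau-\phi(S_\tau,B_\tau);\,\tau\in I\big]=\kappa\ell(w)+O\Big(1+\frac{\ln T}{T}\,\mathbb E|\tau-aT|\Big). \tag{18}$$
The same holds for $B'$, which proves (a).

For (b), let $\tau$ attain $V_T(w)$. Part (a), applied to the constant time $k_0$, gives $\mathbb EF_\tau\ge V_T(w)\ge T-C\ln T$. On the other hand, (7) gives $\mathbb EF_\tau\le T+C\sqrt T-c\,\mathbb E(\tau-k_0)^2/T$. Hence $\mathbb E|\tau-aT|\le CT^{3/4}$, and the error in (18) is bounded. The event $\{\tau\notin I\}$ adds a nonnegative amount to the left side, because $\phi(S_k,B_k)\le\mathbb E[F_k\mid\mathcal F_{k+w}]$. ∎

**Theorem 3.** *For every channel, $V_T(0)=T-\kappa\ln T+O(1)$. If $\sigma=0$, then uniformly in $0\le w\le T$,*
$$V_T(w)=T-\kappa\ell(w)+O(1),\qquad \Delta_T(w)=\kappa\ell(w)+O(1).$$
*In both cases, the fixed duration $\tau=k_0$ is optimal up to $O(1)$.*

*Proof.* See Appendix C. ∎

Theorems 1 and 3 give the gap between the two policies of [1]:
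$$\Delta_T(0)=\begin{cases}\kappa\ln T+O(1),&\text{if }m=2\text{ or there is one nonzero level},\\[2pt] (M+o(1))\big((m-1)\sigma^4T/m^2\big)^{1/3},&\text{otherwise}.\end{cases}$$
They also show that the optimal online thresholds gain only a bounded amount over a fixed WPT duration.

## VI. The Critical Prediction Window

We now determine how prediction reduces the $T^{1/3}$ gap of an unmatched system. Here $w$ depends on $T$, and $T\to\infty$. A short window lets the WPD wait for a stretch of slots that is better suited to transmission than to charging.

**Theorem 4.** *If $\sigma>0$, $w/\ln T\to\infty$ and $w/L\to0$, then*
$$V_T(w)-V_T(0)=(1+o(1))\,\sigma\sqrt{w\ln(T/w^{3/2})}.$$

*Proof.* See Appendix D. ∎

A long window lets the WPD try to locate the maximum of $\Pi$. Let
$$w^*=2L(\ln T)^{1/3}=2\Big(\frac{(m-1)^2\sigma^2}{m^4}\,T^2\ln T\Big)^{1/3}.$$
Algorithm 1 stops at the first point near $k_0$ from which no higher point is visible. Its test involves only increments of $\Pi$ inside the window, so the stopping time is admissible.

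> **Algorithm 1: Sliding-window policy**
>
> 1. Set $r=\min(w,\lfloor2w^*\rfloor)$ and harvest for $k_0-r$ slots.
> 2. For $j=-r,\ldots,r$: if $\Pi_i\le\Pi_j$ for all $j<i\le\min(j+r,r)$, set $\tau=k_0+j$ and go to step 3. Otherwise, harvest for one more slot.
> 3. For $t=\tau+1,\ldots,T$, transmit with $p(t)=Y_tE(t)/(Y_t+\hat R_t)$.

The algorithm errs mainly when $\Pi$ has two competing peaks more than $r$ slots apart. Our main theorem shows that, on the exponential scale, no policy errs less.

**Theorem 5.** *If $\sigma>0$, $w\le T$ and $w/L\to\infty$, then*
$$\Delta_T(w)=\kappa\ell(w)+H\exp\Big(-(1+o(1))\frac{w^3}{24L^3}\Big)+O(1). \tag{19}$$
*The gap of Algorithm 1, with its window truncated to at most $bT/6$ slots, also satisfies (19).*

*Proof.* See Appendix E. ∎

**Corollary 1.** *Let $\sigma>0$.*

*(a) The ratio $\Delta_T(w)/\Delta_T(0)$ tends to $1$ if and only if $w/T^{2/3}\to0$. It tends to $0$ if and only if $w/T^{2/3}\to\infty$.*

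*(b) For fixed $\alpha>0$,*
$$\Delta_T(\lfloor\alpha w^*\rfloor)=\begin{cases}T^{(1-\alpha^3)/3+o(1)},&\alpha<1,\\[2pt] \dfrac{\kappa}{3}\ln\dfrac{T}{\ln T}+O(1),&\alpha>1.\end{cases}$$

*Proof.* Part (b) follows by substitution in (19). Sufficiency in (a) follows from Theorem 5, and from monotonicity and Theorem 4 applied to $\max(w,\lceil\ln^2T\rceil)$.

For necessity, suppose that $w/L$ is bounded below along a subsequence. For every $y_T$ that tends to zero slowly enough, Theorem 4 with window $\lfloor y_TL\rfloor$ gives $V_T(w)-V_T(0)\ge\sqrt{y_T}\,H$ eventually along that subsequence. This gain is therefore not $o(H)$. Similarly, if $w/L$ is bounded above along a subsequence, Theorem 5 with window $\lfloor L/y_T\rfloor$ shows that $\Delta_T(w)$ is not $o(H)$. ∎

The proofs of Theorems 1–5 use only that the pairs $(X_t,Y_t)$ are iid, bounded and nonnegative, with unit means. These theorems therefore also cover nonlinear harvesters and nonreciprocal links, with $X_t$ the normalized harvested energy and $\mathcal F_t$ generated by the pairs.

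## VII. Numerical Examples

The table evaluates our formulas at $m=3$ for the two channels considered in [1]. The Rayleigh entries are the limits of the constants as the quantization is refined. They follow from $\mathbb EX_1^2=2$, $\mathbb EY_1^2=4/\pi$ and $\mathbb EX_1Y_1=3/2$.

| Channel | $\kappa$ | $\sigma^2$ | Leading term of $\Delta_T(0)$ | $w^*$ |
|---|---|---|---|---|
| On-off, on with probability $0.6$ | $1/9$ | $0$ | $(\ln T)/9$ | no threshold |
| Rayleigh | $(4/\pi-1)/6$ | $4/\pi-1$ | $0.254\,T^{1/3}$ | $0.476\,T^{2/3}(\ln T)^{1/3}$ |

At $T=100$, the leading terms are about $0.5\%$ and $1.2\%$ of the throughput, which is consistent with the small differences reported in [1]. The two channels nevertheless belong to different asymptotic regimes.

## VIII. Conclusions

We determined the value of channel prediction for a harvest-then-transmit WPD with a monomial rate. Power allocation with a window of $w$ slots loses $\kappa\ln(T/(w+1))+O(1)$. Unless the system is matched, the causal choice of the WPT duration causes a further loss of order $T^{1/3}$. This loss becomes bounded beyond the sharp threshold $w^*$, and a sliding-window rule attains the threshold. When $w$ is a fixed multiple of $T^{2/3}$, we obtained the order of the gap but not its constant. That constant, and the effect of prediction errors, remain open.

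## Appendix A: Proof of Theorem 1

Since $0\le F_k\le CT$, the event $\mathcal G^c$ is negligible. Lemmas 1 and 2 give
$$V_T(T)=T+\mathbb E\max_{|j|\le h}\Pi_j+o(H).$$
Fix $K>0$. By Donsker's theorem and (8), $H^{-1}\max_{|j|\le KL}\Pi_j$ converges in law to $\max_{|s|\le K}(\mathsf B(s)-s^2/2)$. Its second moment is bounded by Doob's inequality, so the means converge as well. Integrating (13) gives
$$\mathbb E\Big(\max_{|j|\ge KL}\Pi_j\Big)^+\le 8HK^{-1}e^{-K^3/16}.$$
Letting $T\to\infty$ and then $K\to\infty$ proves (14). ∎

## Appendix B: Proof of Theorem 2

Suppose that energy $e'$ left after slot $t$ has value $\phi(e',B_t)$, as it does for $t=T$. By (4), allocation (16) is optimal in slot $t$ and yields $\phi(E(t),Y_t+B_t)$. The mean of this quantity given $\mathcal F_{t-1+w}$ is $\phi(E(t),B_{t-1})$. The first claim follows by backward induction. By homogeneity, the simplified allocation earns $\phi(e,B_k')$ for some $B'_k\le B_k$ that does not depend on $e$.

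It remains to bound $B_k$ from above and $B'_k$ from below. Relabel the slots so that $k=0$ and $n\ge3w$ slots remain. The case $n=0$ is trivial, so assume $n\ge1$. Write $\mathbb E_0$ for expectation given $\mathcal F_w$, and put
$$\xi_t=Y_t-1,\qquad \Sigma=\sum_{d=w+1}^n\frac1d=\ln\frac{n+1}{w+1}+O(1).$$

*Upper bound.* For $w<s\le n$, let $d_s=n+w+1-s$, and define
$$\Lambda_t=\prod_{w<s\le\min(t+w,n)}\Big(1+\frac{b\xi_s}{d_s}\Big).$$
This is a positive martingale with mean one for the filtration $(\mathcal F_{t+w})$. Every feasible allocation therefore satisfies $\mathbb E_0\sum_t\Lambda_tp(t)=\mathbb E_0\big[\Lambda_n\sum_tp(t)\big]\le e$. Apply (3) in slot $t$ with multiplier $\gamma\Lambda_t$, sum over $t$, take expectations, and minimize over $\gamma$. This gives
$$B_0\le\sum_{t=1}^n\mathbb E_0\big[(1+\xi_t)\Lambda_t^{-a/b}\big]. \tag{20}$$

Since $1+b\xi_s/d\ge a$ for $d\ge1$, Taylor's formula yields
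$$\mathbb E(1+b\xi_s/d)^{-a/b}=1+\frac{\kappa}{d^2}+O(d^{-3}),\qquad \mathbb E\big[\xi_s(1+b\xi_s/d)^{-a/b}\big]=-\frac{2\kappa}{d}+O(d^{-2}).$$
The smallest $d_s$ that occurs in $\Lambda_t$ is $D_t=\max(n+1-t,w+1)$. By independence,
$$\mathbb E_0\Lambda_t^{-a/b}=1+\kappa\sum_{d=D_t}^nd^{-2}+O(D_t^{-2}),$$
$$\mathbb E_0\big[\xi_t\Lambda_t^{-a/b}\big]=\begin{cases}\xi_t+O(1/(w+1)),&t\le w,\\ -2\kappa/d_t+O(D_t^{-2}),&t>w.\end{cases}$$
We have $\sum_tD_t^{-2}\le2$. Moreover, each $d\in\{w+1,\ldots,n\}$ satisfies $d\ge D_t$ for exactly $d$ values of $t$. The right side of (20) is thus
$$n+\kappa\Sigma+\sum_{t\le w}\xi_t-2\kappa\Sigma+O(1)=\hat R_0-\kappa\Sigma+O(1).$$

*Lower bound.* Run the simplified allocation with $E(1)=\hat R_0$, and let
$$\Psi_t=\sum_{s\le t}p(s)^aY_s^b+E(t+1)^a\hat R_t^b.$$
Then $\Psi_0=\hat R_0$ and $\mathbb E_0\Psi_n=\hat R_0^a(B_0')^b$. By (4),
$$\Psi_{t+1}-\Psi_t=E(t+1)^a\big[(Y_{t+1}+\hat R_{t+1})^b-\hat R_t^b\big].$$
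This increment vanishes for $t\ge n-w$.

For $t<n-w$, put $i_t=n-w-t$ and $\rho_t=E(t+1)/\hat R_t$. We have $\hat R_t\ge i_t\ge1$ and $Y_{t+1}+\hat R_{t+1}=\hat R_t+\xi_{t+w+1}$. The inequality $(1+u)^b\ge1+bu-abu^2/2-C|u|^3$, valid for $u\ge-1$, gives
$$\mathbb E_0[\Psi_t-\Psi_{t+1}]\le(b\kappa+C/i_t)\,\mathbb E_0\big[\rho_t^a/\hat R_t\big]. \tag{21}$$
Also, $\rho_0=1$, and $\rho_{t+1}=\rho_t/(1+\xi_{t+w+1}/\hat R_t)$ whenever $i_t\ge2$. Consequently,
$$\mathbb E_0\rho_t^{2a}\le\prod_{i>i_t}(1+C/i^2)\le1+C/i_t.$$

For $t<w$, we have $\hat R_t>w$, so these terms of (21) sum to $O(1)$. For $w\le t<n-w$, put $j=n-t$. Then $\hat R_t-j$ is a sum of $w<j$ bounded centered variables that are independent of $\mathcal F_w$. A second-order expansion on $\{\hat R_t\ge j/2\}$, together with $\hat R_t\ge1$ and Hoeffding's inequality on its complement, gives $\mathbb E_0\hat R_t^{-2}\le j^{-2}(1+C/j)$. Since $j\ge i_t$, the Cauchy–Schwarz inequality bounds (21) by $b\kappa/j+C/i_t^2$. Summing over $t$, we obtain
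$$\hat R_0-b\kappa\Sigma-C\le\hat R_0^a(B'_0)^b\le a\hat R_0+bB'_0.$$
Thus $B'_0\ge\hat R_0-\kappa\Sigma-C$. ∎

## Appendix C: Proof of Theorem 3

If $w=0$, optional stopping gives $\mathbb EZ_\tau=0$. If $\sigma=0$, then $Z_k=0$ for all $k$. In either case, (5) gives $\mathbb EF_\tau\le T$. Since $\mathbb EF_{k_0}=T+O(1)$, Lemma 4 proves the claims about $V_T(w)$ for $w\le bT/6$.

If $\sigma=0$ and $w>bT/6$, then $\ell(w)=O(1)$ and $V_T(w)\le T$. The duration $k_0$ with window $\lfloor bT/6\rfloor$ already earns $T-O(1)$. In particular, $V_T(T)=T+O(1)$, and the formula for the gap follows. ∎

## Appendix D: Proof of Theorem 4

Here and in Appendix E, we use the following result of Mogul'skii [18].

**Moderate deviation principle.** *Let $W$ be the linearly interpolated random walk with iid bounded centered steps of variance $\sigma^2>0$. Suppose that $r\to\infty$, $A/\sqrt r\to\infty$ and $A/r\to0$. Then the paths $s\mapsto W_{rs}/A$ satisfy the large deviation principle in $C[0,2]$, with the uniform norm, at speed $A^2/(\sigma^2r)$. The good rate function is $\frac12\int f'(s)^2ds$ for absolutely continuous $f$ with $f(0)=0$, and is infinite otherwise.*

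Let $\beta=\ln(T/w^{3/2})$. The hypotheses give $\beta\to\infty$ and $\beta/w\to0$. Since $\ln(w+1)=o(\sqrt w)$, Lemma 4 and Theorem 3 reduce the claim to
$$\max_\tau\mathbb EF_\tau-T=(1+o(1))\sigma\sqrt{w\beta},$$
provided the lower bound is attained with $|\tau-k_0|\le h$. Put $\Gamma_k=Z_k-Z_{k+w}$. For any $w$-admissible $\tau$, the time $\tau+w$ is a bounded stopping time, so $\mathbb EZ_\tau=\mathbb E\Gamma_\tau$. Fix $\delta\in(0,1)$.

*Upper bound.* By (7),
$$\mathbb EF_\tau-T\le\mathbb E\max_k\big[\Gamma_k-c(k-k_0)^2/T\big]+C.$$
Let $\theta=\sigma^{-1}\sqrt{\beta/w}$, which tends to zero. Divide the indices into blocks of length $n=\lceil\delta w\rceil$. For $k$ in the block starting at $i$,
$$\Gamma_k=(Z_k-Z_{i+n})+(Z_{i+n}-Z_{i+w})+(Z_{i+w}-Z_{k+w}).$$
The three terms involve disjoint ranges of slots. Doob's $L^2$ inequality, applied to the exponentials of the first and third terms, gives
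$$\mathbb E\max_{k\text{ in the block}}e^{\theta\Gamma_k}\le16\big(\mathbb Ee^{\theta(Y_1-X_1)}\big)^{w+n}=e^{(1+\delta+o(1))\beta/2}.$$
The block maxima of $e^{-c\theta(k-k_0)^2/T}$ sum to at most $3+C\sqrt{T/\theta}/n\le Ce^{\beta/2}/\delta$. By Jensen's inequality,
$$\mathbb EF_\tau-T\le(1+\delta/2+o(1))\,\beta/\theta=(1+\delta/2+o(1))\,\sigma\sqrt{w\beta}.$$

*Lower bound.* Let $K=\lfloor e^{\beta/2}\rfloor$. Stop at the first $k=k_0+iw$, $0\le i<K$, for which $\Gamma_k\ge(1-\delta)\sigma\sqrt{w\beta}$. If there is none, stop at $k_0+Kw$. This time is $w$-admissible, and $Kw\le T^{1/2}w^{1/4}\le h$.

The $K$ tests are independent. By the moderate deviation principle, each succeeds with probability $e^{-((1-\delta)^2+o(1))\beta/2}$, so some test succeeds with probability $1-o(1)$. The variable $\Gamma_{k_0+Kw}$ is centered and independent of the tests. Hence $\mathbb E\Gamma_\tau\ge(1-\delta-o(1))\sigma\sqrt{w\beta}$. The expected penalty in (7) is $O(1+(Kw)^2/T)=O(\sqrt w)$, which is negligible. Letting $\delta\to0$ completes the proof. ∎

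## Appendix E: Proof of Theorem 5

Let $r\le2w^*$ be an integer with $x=r/L\to\infty$, and let $\hat\tau=k_0+\hat\jmath$ be the time chosen by Algorithm 1 with this $r$. We will prove that
$$\mathbb E\big[\max_kF_k-F_{\hat\tau}\big]\le C+He^{-(1-o(1))x^3/24}, \tag{22}$$
and that, uniformly over $r$-admissible $\tau$,
$$\mathbb E\big[\max_kF_k-F_\tau\big]\ge He^{-(1+o(1))x^3/24}. \tag{23}$$

These bounds imply the theorem. For $w\le2w^*$, take $r=w$ and apply Lemma 4. For $2w^*<w\le bT/6$, take $r=\lfloor2w^*\rfloor$. The exponential terms in (19) and (22) are then $o(1)$, so Lemma 4(a) gives the upper bound and Lemma 4(b) gives $\Delta_T(w)\ge\kappa\ell(w)-C$. For $w>bT/6$, we have $\ell(w)=O(1)$ and $0\le\Delta_T(w)\le\Delta_T(\lfloor bT/6\rfloor)=O(1)$.

Put $A=r^2/\bar T=Hx^2$. Then $A^2/(\sigma^2r)=x^3\to\infty$ and $A/r\to0$. Let $f_T$ be the linear interpolation of $s\mapsto(\Pi_{rs}-\Pi_{-r})/A$ on $[-1,1]$. It differs from $(W_{rs}-W_{-r})/A+(1-s^2)/2$ by at most $r^{-2}$. By the moderate deviation principle, $f_T$ satisfies the large deviation principle at speed $x^3$ with rate
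$$\mathcal I(f)=\frac12\int_{-1}^1\big(f'(s)+s\big)^2ds,\qquad f(-1)=0. \tag{24}$$

*Step 1: The probability of missing the peak.* Let $\mathcal M=\{\Pi_{\hat\jmath}<\max_{j\in\mathbb Z}\Pi_j\}$. By (13), except with probability $2e^{-x^3/16}$, all maximizers of $\Pi$ lie in $(-r,r)$. Assume this holds and $\mathcal M$ occurs.

Every maximizer passes the test of Algorithm 1, so $\hat\jmath$ precedes all maximizers. Hence there is a first $j'>\hat\jmath$ with $\Pi_{j'}>\Pi_{\hat\jmath}$, and $j'<r$. Since $\hat\jmath$ passed the test, $j'>\hat\jmath+r$. It follows that $f_T$ lies in the closed set
$$\mathcal C=\Big\{f:\ f(s_1)=f(s_2)=\max_{[s_1,s_2]}f\ \text{ for some }s_1,s_2\in[-1,1]\text{ with }s_2-s_1\ge1\Big\}.$$

Take $f\in\mathcal C$ with finite rate, and put $d=s_2-s_1$ and $\bar s=(s_1+s_2)/2$. Integration by parts gives
$$\int_{s_1}^{s_2}(s-\bar s)\big(f'(s)+s\big)ds=\int_{s_1}^{s_2}\big(f(s_1)-f(s)\big)ds+\frac{d^3}{12}\ge\frac{d^3}{12}.$$
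By Cauchy–Schwarz, the left side is at most $\sqrt{2\mathcal I(f)\,d^3/12}$. Thus $\mathcal I(f)\ge d^3/24\ge1/24$, and
$$\mathbb P(\mathcal M)\le e^{-(1-o(1))x^3/24}. \tag{25}$$

*Step 2: Proof of (22).* The event $\mathcal G^c$ contributes $o(1)$. On $\mathcal G$, Lemma 2 gives
$$\max_kF_k-F_{\hat\tau}\le1+\max_{|j|\le h}\big(\Pi_j-\Pi_{\hat\jmath}+\varepsilon|j-\hat\jmath|\big). \tag{26}$$
Define the convex function $\Phi(u)=\max_{j\in\mathbb Z}(\Pi_j+uj)$. Outside $\mathcal M$, the two quantities
$$\max_{j\in\mathbb Z}\big(\Pi_j-\Pi_{\hat\jmath}\pm\varepsilon(j-\hat\jmath)\big)=\Phi(\pm\varepsilon)-\Phi(0)\mp\varepsilon\hat\jmath$$
are nonnegative. The maximum in (26) is then at most their sum, $\Phi(\varepsilon)+\Phi(-\varepsilon)-2\Phi(0)$. By convexity, this sum is nonnegative on $\mathcal M$ as well.

For any integer $n$, completing the square gives
$$\Phi(n/\bar T)=\frac{n^2}{2\bar T}+W_n+\max_{i\in\mathbb Z}\Big(W_{n+i}-W_n-\frac{i^2}{2\bar T}\Big).$$
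The last term has the law of $\Phi(0)$, and $\mathbb EW_n=0$. Since $q=\varepsilon\bar T$ is an integer independent of $W$,
$$\mathbb E\big[\Phi(\varepsilon)+\Phi(-\varepsilon)-2\Phi(0)\big]=\mathbb Eq^2/\bar T\le C.$$
Hence $\mathcal G\setminus\mathcal M$ contributes $O(1)$ to (22).

On $\mathcal G\cap\mathcal M$, since $h\varepsilon=o(H)$, the right side of (26) is at most
$$A+\Big(\max_{|j|\ge r}\Pi_j\Big)^++2\max_{|j|\le r}|W_j|.$$
For every fixed $p>1$, this variable has $L^p$ norm at most $C_pA$, by (13), the maximal form of Hoeffding's inequality, and $\sqrt r=o(A)$. By Hölder's inequality, the contribution of $\mathcal G\cap\mathcal M$ is at most $C_pHx^2\,\mathbb P(\mathcal M)^{1-1/p}$. Since $p$ is arbitrary, (25) proves (22).

*Step 3: Proof of (23).* We construct a peak followed by a plateau of $r$ slots. The WPD must accept or reject the peak before it sees what follows the plateau.

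Fix a small $\delta>0$, and let
$$j_2=\lfloor r/2\rfloor,\qquad j_1=j_2-r,\qquad j_0=j_1-\lceil\delta r\rceil,\qquad j_3=j_2+\lceil\delta r\rceil.$$
Consider the following events:

- $\mathcal A_1$: $\Pi_j\le\Pi_{j_0}+\delta A$ for all $j\le j_0$.
- $\mathcal A_2$: $\Pi_j\le\Pi_{j_0}+\delta A$ for $j_0\le j\le j_1$, and $|\Pi_j-\Pi_{j_0}+3\delta A|\le\delta A$ for $j_1\le j\le j_2$.
- $\mathcal A_-$: $\Pi_j\le\Pi_{j_2}+\delta A$ for all $j\ge j_2$.
- $\mathcal A_+$: $\Pi_{j_3}\ge\Pi_{j_2}+6\delta A$.

Since $|j_0|,j_2\ge r/3$, (12) with $\gamma=r/(3\bar T)$ shows that $\mathcal A_1$ and $\mathcal A_-$ each have probability at least $1-e^{-\delta x^3/3}$.

For large $T$, the event $\mathcal A_2$ occurs whenever $f_T$ is within $\delta/3$ of the path that starts at zero and has derivative $-3$ on $[-\frac12-\delta,-\frac12]$, derivative $0$ on $[-\frac12,\frac12]$, and derivative $-s$ elsewhere. By (24), this path has rate at most $1/24+8\delta$. Similarly, $\mathcal A_+$ occurs whenever $f_T$ is within $\delta/3$ of the path with derivative $7$ on $[\frac12,\frac12+\delta]$ and $-s$ elsewhere, which has rate at most $32\delta$. The large deviation lower bound gives
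$$\mathbb P(\mathcal A_2)\ge e^{-(1/24+8\delta+o(1))x^3},\qquad \mathbb P(\mathcal A_+)\ge e^{-(32\delta+o(1))x^3}.$$

Let $\tau$ be $r$-admissible, and put $\mathcal E=\{\tau\le k_0+j_1\}$. Because $j_1+r=j_2$, we have $\mathcal E\in\mathcal F_{k_0+j_2}$. The events $\mathcal A_\pm$ depend only on $\omega_j$ with $j>j_2$, so each is independent of $(\mathcal A_1,\mathcal A_2,\mathcal E)$. Also, $\mathcal A_1$ and $\mathcal A_2$ are independent. Therefore the event
$$\mathcal D=\mathcal A_1\cap\mathcal A_2\cap\big[(\mathcal E\cap\mathcal A_+)\cup(\mathcal E^c\cap\mathcal A_-)\big]$$
satisfies, for large $T$ and every such $\tau$,
$$\mathbb P(\mathcal D)\ge\mathbb P(\mathcal A_1)\,\mathbb P(\mathcal A_2)\min\{\mathbb P(\mathcal A_+),\mathbb P(\mathcal A_-)\}\ge e^{-(1/24+41\delta)x^3}.$$
Since $x^3\le64\ln T$, this is at least $T^{-3}$ for small $\delta$. Hence $\mathbb P(\mathcal D\cap\mathcal G)\ge\mathbb P(\mathcal D)/2$.

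On $\mathcal D\cap\mathcal E$, the WPD stops too early, and $\Pi_{\tau-k_0}\le\Pi_{j_0}+\delta A\le\Pi_{j_3}-\delta A$. On $\mathcal D\cap\mathcal E^c$, it stops too late, and $\Pi_{\tau-k_0}\le\Pi_{j_0}-\delta A$.

On $\mathcal D\cap\mathcal G$, it follows that $\max_kF_k-F_\tau\ge\delta A/2$. If $|\tau-k_0|\le h$, this comes from (11), whose error is $o(H)$. If $|\tau-k_0|>h$, it comes from (10), because $A=O(T^{1/3}\ln^{2/3}T)$. The loss is nonnegative everywhere, so
$$\mathbb E\big[\max_kF_k-F_\tau\big]\ge\frac{\delta}{4}Hx^2e^{-(1/24+41\delta)x^3}.$$
Since $\delta$ is arbitrary, (23) follows. ∎
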